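# How Many Tasks Does Steady State Need? Sharp Thresholds for Master-Slave Tasking on Heterogeneous One-Port Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the distribution of identical, independent tasks from a master over an arbitrary heterogeneous platform with $p$ nodes, in the full overlap, single-port model without preemption. Banino et al. compute the optimal steady state throughput $\rho$ by linear programming, but the period and buffers of their schedule can be exponential in the input size. We determine how much of $\rho$ can be guaranteed with polynomially many tasks. For fixed $\varepsilon\in(0,1)$ and every integer $1\le d\le\log_2p$, we construct in polynomial time a schedule of throughput at least $(1-\varepsilon)\rho/d$ whose start-up loss and total buffer size are $O(p^{1+1/d})$ tasks, whatever the speeds. For each fixed $d$ this is tight: with a sufficiently small constant times $p^{1+1/d}$ tasks or buffers, some platforms allow a throughput of at most $(1+\varepsilon)\rho/(d+1)$. Hence, for $N=p^{1+a}$ tasks, where $a>0$ and $1/a$ is not an integer, the worst-case ratio of the optimal makespan to $N/\rho$ tends to exactly $\lceil 1/a\rceil$ as $p$ grows. We also give an $O(\log p)$-approximation of the makespan for every $N$.

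**Index Terms**—Scheduling, heterogeneous platforms, steady state, makespan, bounded buffers.

## 1 INTRODUCTION

In this paper, we ask when steady state analysis correctly predicts the running time of a master-slave application. A master owns many identical tasks, which travel through a graph of processors and links of different speeds. A processor may compute, send one task and receive one task at the same time. None of these operations can be interrupted.

Banino, Beaumont, Carter, Ferrante, Legrand, and Robert [1, Theorem 1] show that a linear program gives the optimal throughput $\rho$ of any such platform. They deduce a schedule that completes $\rho K-O(1)$ tasks in time $K$ [1, Section 5.1]. The hidden constant depends on the period, which is a common denominator of the solution of the program. This constant and the buffers may be exponential in the input size, and are not bounded by any function of the number $p$ of nodes. The result therefore leaves open what can be achieved with, say, $p^{3/2}$ or $p^{5/2}$ tasks.

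Our main contribution is a sharp finite version of their theorem. We prove three results:

- The first result is an algorithm for arbitrary platforms. For fixed $\varepsilon$ and any integer $1\le d\le\log_2p$, it attains throughput $(1-\varepsilon)\rho/d$ with start-up loss and total buffer size $O(p^{1+1/d})$. In particular, $O(p^2)$ tasks are enough to come within any fixed percentage of $\rho$.
- The second result is a matching lower bound for every fixed $d$. For $N=p^{1+a}$ tasks, the worst-case ratio of the optimal makespan to $N/\rho$ thus tends to $1$ if $a>1$, to $2$ if $1/2<a<1$, to $3$ if $1/3<a<1/2$, and so on.
- The third result covers every $N$, including values for which $N/\rho$ is a poor estimate. We approximate the optimal makespan within a factor $O(\log p)$, in time polynomial in $N$ and in the size of the platform.

Section 2 presents the model and the algorithm. Section 3 proves the lower bound and derives the thresholds. Section 4 treats arbitrary numbers of tasks. Earlier work is discussed in Section 5, and Section 6 concludes.

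## 2 A SCHEDULE FOR GENERAL PLATFORM GRAPHS

### 2.1 Architectural Model

We use the base model of [1]. The platform $G$ is an undirected graph with $p\ge2$ nodes. Node $P_i$ computes a task in time $w_i$, a positive rational or $+\infty$. Each link gives two opposite arcs $e$, which have the same positive rational transfer time $c_e$. Every node has one sending port and one receiving port. A message carries one task, and occupies the sending port of its origin and the receiving port of its destination without interruption. A task must be fully received before it is forwarded or computed. Computations are not preemptible, and they overlap with communications.

At time $0$ the master $P_0$ has an unlimited supply of tasks, and the other nodes have none. We assume that no task is sent to the master. This loses nothing, since the part of a trip that precedes its last departure from the master can be deleted.

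The *backlog* of a schedule is the maximum, over time, of the number of tasks that have started to leave the master and are not yet completed. It measures the total buffer space in use. We write $\mathrm{ms}(G,N)$ for the minimum time needed to complete $N$ tasks.

### 2.2 Steady State Bound

Let $f_e$ be the number of tasks crossing arc $e$ per time unit, and let $g_i$ be the number computed by $P_i$. Arcs entering the master are omitted. The optimal throughput $\rho=\rho(G)$ is the maximum of $\sum_i g_i$ subject to $f_e\ge0$, $0\le g_i\le1/w_i$, and

$$\sum_{e\text{ out of }i}c_ef_e\le1,\qquad \sum_{e\text{ into }i}c_ef_e\le1\qquad\text{for all }i,\tag{1}$$

$$\sum_{e\text{ into }i}f_e=g_i+\sum_{e\text{ out of }i}f_e\qquad\text{for }i\ne0.\tag{2}$$

This is the program of [1], written with rates. The additional constraint of [1] on two-way use of a link does not affect the optimum, because opposite flows cancel. We assume $\rho>0$. By [1, Lemma 1], no schedule completes more than $\rho K$ tasks by time $K$, so

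$$\mathrm{ms}(G,N)\ge N/\rho.\tag{3}$$

### 2.3 Solution

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $G$ be a platform with $p$ nodes, let $0<\varepsilon<1$, and let $d$ be an integer with $1\le d\le\log_2p$. Put*

$$W=C\,\varepsilon^{-2-2/d}\,p^{1+1/d}.$$

*There is a schedule of backlog at most $W$ which, for every $K\ge0$, completes at least*

$$(1-\varepsilon)\frac{\rho K}{d}-W$$

*tasks by time $K$. It follows a periodic timetable, skipping any operation for which no task is available. All operations of one period can be listed in time polynomial in the size of $G$ and in $1/\varepsilon$.*

The idea is that the transfer times that matter span a range of ratio about $p$. We cut this range into $d$ classes and give the whole network to one class at a time. While a slow message blocks a port, the faster classes are stopped everywhere, so they build up no queues.

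The proof occupies the rest of Section 2.3. We choose the time unit so that $\rho=1$, and let $\eta$ be the power of $1/2$ with $\varepsilon/12<\eta\le\varepsilon/6$.

#### 2.3.1 Rounding the Rates

**Lemma 1.** *In polynomial time, one can find an optimal solution whose support is acyclic and has at most $3p$ arcs, and decompose it into at most $4p$ simple paths $\pi$ from the master, with rates $\varphi_\pi$ of sum $1$.*

**Proof.** Take a vertex of the optimal face that minimizes $\sum_ef_e$. Its support is acyclic, because flow around a cycle could be removed. There are fewer than $3p$ constraints in (1) and (2). If more than $3p$ of the $f_e$ were positive, we could perturb them in two opposite directions without affecting these constraints, which is impossible at a vertex. Each step of the usual path decomposition reduces some $f_e$ or $g_i$ to zero, so there are at most $4p$ paths. The master's own work is a path without arcs. □

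Discard the paths with $\varphi_\pi<\eta/(4p)$. Their total rate is at most $\eta$. By (1), every arc of a remaining path has $c_e\le4p/\eta$. Put $c'_e=\max(c_e,\eta)$. A simple path uses each port at most once, so replacing $c$ by $c'$ raises each port load in (1) to at most $1+\eta$.

Let $R$ be the least power of two with $R^d\ge4p/\eta^2$. Then

$$R\le2(4p/\eta^2)^{1/d},\qquad R^d\le4p^2/\eta^2.\tag{4}$$

The *class* of a remaining arc $e$ is the least $j\ge1$ with $c'_e\le\eta R^j$. Thus $j\le d$ and $c'_e\ge\eta R^{j-1}$. An interval of length $R^j$ has room for $b_e=\lfloor R^j/c'_e\rfloor$ messages on $e$, and

$$(1-\eta)R^j/c'_e\le b_e\le R/\eta.\tag{5}$$

Let $\Theta$ be the least power of two that is at least $4pR^d/\eta$. Assign $\lfloor(1-4\eta)\Theta\varphi_\pi\rfloor$ tasks per period to each remaining path. Let $n_e$ be the resulting number of tasks on arc $e$, and $n_i$ the number ending at $P_i$. From now on we keep only the arcs with $n_e>0$.

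The rates $\lambda_e=n_e/\Theta$ and $\lambda_i=n_i/\Theta$ satisfy the conservation law (2). Moreover, $\lambda_i\le\min(1,1/w_i)$ and

$$\sum_i\lambda_i\ge(1-4\eta)(1-\eta)-4p/\Theta\ge1-6\eta\ge1-\varepsilon.\tag{6}$$

#### 2.3.2 Spreading the Communications

Class $j$ receives $T_j=\Theta/R^j$ *slots* per period, each of duration $R^j$. Note that $T_j$ is a power of two and that $T_j\ge4p/\eta$. An arc $e$ of class $j$ asks for

$$m_e=\left\lceil\frac{n_e}{(1-\eta)b_e}\right\rceil$$

of these slots. By (5), the requests of class $j$ at any port total at most

$$\frac{(1-4\eta)(1+\eta)}{(1-\eta)^2}\,T_j+3p\le(1-\eta)T_j+\eta T_j=T_j,\tag{7}$$

since $(1-4\eta)(1+\eta)\le1-3\eta\le(1-\eta)^3$. We spread the requests by recursive halving, a known technique [10], [15].

**Lemma 2.** *Let $T$ be a power of two. A bipartite multigraph with multiplicities $m_e$ and maximum degree at most $T$ can be split into a sequence of $T$ matchings with the following property. For every power of two $B\le T$, if the sequence is cut into consecutive blocks of $B$ matchings, then each block contains at least $\lfloor m_eB/T\rfloor$ copies of each edge $e$.*

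**Proof.** The case $T=1$ is clear. Otherwise, give $\lfloor m_e/2\rfloor$ copies of $e$ to each half of the sequence. Using Euler tours, orient the leftover edges so that in-degree and out-degree differ by at most one at every vertex. Edges directed from left to right go to the first half, and the others go to the second. Each half has maximum degree at most $T/2$. Recurse, and use $\lfloor\lfloor m/2\rfloor/2^h\rfloor=\lfloor m/2^{h+1}\rfloor$. □

By (7), the lemma applies to each class, with sending ports on the left and receiving ports on the right. Repeat the resulting sequence forever, and assign its $a$th matching to the $a$th slot of the class.

For an arc $e$ of class $j$, let $B_e$ be the least power of two $B\le T_j$ with $m_eB/T_j\ge1/\eta$. If there is none, let $B_e=T_j$. Put

$$y_e=m_eB_e/T_j,\qquad \mu_e=n_eB_e/T_j.$$

Then $y_e<2/\eta$, and $y_e$ is either an integer or at least $1/\eta$. Every block of $B_e$ slots therefore has room on $e$ for at least

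$$\lfloor y_e\rfloor b_e\ge(1-\eta)y_eb_e\ge\mu_e$$

messages, and hence for $\lceil\mu_e\rceil$ messages. We place exactly $\lfloor a\mu_e\rfloor-\lfloor(a-1)\mu_e\rfloor$ messages of $e$ in its $a$th block. By (5),

$$\mu_e\le y_eb_e\le2R/\eta^2.\tag{8}$$

#### 2.3.3 Building the Timetable

Give the $a$th slot of class $j$ the *date* $aR^j$, for $a\ge1$. Dates are labels, not actual times. Starting at time $0$, execute the slots of all classes one after another, without gaps, by increasing date and with ties broken by class. Slots are half-open time intervals. Only one slot runs at a time, so the port constraints hold. The slots of date at most $\theta$ have total duration

$$\sum_{j=1}^dR^j\lfloor\theta/R^j\rfloor\le d\theta.\tag{9}$$

Let $\kappa(t)$ be the time spent in slots of class $1$ during $[0,t]$. A processor with $\lambda_i>0$ starts computation number $a=0,1,\dots$ at the instant $t$, within a slot of class $1$, at which $\kappa(t)=a/\lambda_i$. Consecutive starts are at least $1/\lambda_i\ge w_i$ apart, so each computation ends by the time the next one starts.

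This timetable has period $d\Theta$. By (4), $\Theta=O(p^3/\eta^3)$, so a period can be listed in polynomial time. Let $\Delta=3R/\eta^2$, which is an integer.

**Lemma 3.** *Let $t$ lie in a slot of date $\theta$. On each arc $e$, the numbers of messages started and finished by time $t$ are both within $\Delta$ of $\lambda_e\theta$. On each processor $P_i$, the numbers of computations started and finished by time $t$ are both within $\Delta$ of $\lambda_i\theta$.*

**Proof.** All slots of date less than $\theta$ are over, and no slot of larger date has begun.

Let $e$ have class $j$ and put $\beta=B_eR^j$, so that $\mu_e=\lambda_e\beta$. The $a$th block of $e$ consists of the class $j$ slots with dates in $((a-1)\beta,a\beta]$. Choose $a$ so that this interval contains $\theta$. Both message counts lie between $\lfloor(a-1)\mu_e\rfloor$ and $\lfloor a\mu_e\rfloor$. They are therefore within $\mu_e+1$ of $\lambda_e\theta$, and $\mu_e+1\le\Delta$ by (8).

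Since $\theta$ is a multiple of $R$, we have $\theta-R\le\kappa(t)\le\theta$. Hence $P_i$ has started at most $\lambda_i\theta+1$ computations and finished at least $\lambda_i(\theta-R)-1$. Finally, $\lambda_iR+1\le\Delta$. □

#### 2.3.4 Starting with Empty Buffers

For the analysis, give every node $P_i$ with $i\ne0$ an initial stock of $(\deg_i+1)\Delta$ dummy tasks, where $\deg_i$ counts the kept arcs incident to $P_i$. There are at most $7p\Delta$ dummies in all.

By Lemma 3 and (2), at every instant, the initial stock of $P_i$ plus its finished receptions is at least the number of sends and computations that it has started. Thus every operation finds a task. We use a real task if one is available, and a dummy otherwise. Replacing all operations on dummies by idle time gives a valid schedule that starts with empty buffers.

Let time $K$ lie in a slot of date $\theta$. By (9), $\theta\ge K/d$. By Lemma 3 and (6), at least $(1-\varepsilon)K/d-p\Delta$ computations of the timetable are finished by time $K$. At most $7p\Delta$ of them concern dummies, so at least $(1-\varepsilon)K/d-8p\Delta$ real tasks are completed.

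The number of unfinished tasks outside the master, real or dummy, equals the initial number of dummies, plus the sends started by the master, minus the computations finished elsewhere. Summing (2) gives $\sum_{e\text{ out of }0}\lambda_e=\sum_{i\ne0}\lambda_i$. Lemma 3 therefore bounds the backlog by $7p\Delta+3p\Delta+p\Delta=11p\Delta$. By (4),

$$11p\Delta\le264\,\eta^{-2-2/d}p^{1+1/d}.$$

Since $\eta>\varepsilon/12$, Theorem 1 follows. □

### 2.4 Example

Theorem 1 cannot hold with $d=1$, $\varepsilon=0$ and a bound $W$ depending only on $p$. Consider the tree on four nodes with

$$c_{01}=1,\quad c_{12}=\tfrac12,\quad c_{13}=c,\qquad w_0=w_1=+\infty,\quad \frac1{w_2}=1-\frac1{2c},\quad w_3=1,$$

where $c\ge3$. Here $\rho=1$: the first link is saturated, $P_2$ is always busy, and $P_3$ receives rate $1/(2c)$.

Suppose that a schedule has backlog $Q\le c-2$, and that $m$ messages to $P_3$ finish by time $K$. During each of them $P_2$ receives nothing, so it computes for at most $Qw_2$ time units. The total number of completed tasks is at most

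$$(K-mc)/w_2+mQ+m\le K/w_2.$$

Exact optimality thus needs a backlog greater than $c-2$, which is exponential in the input size.

## 3 A MATCHING LOWER BOUND

We now show that both the factor $1/d$ and the exponent $1+1/d$ in Theorem 1 are forced by the model.

**Theorem 2.** *For every integer $d\ge1$ and every $\varepsilon>0$, there are $\gamma>0$ and $p_0$ with the following property. For each $p\ge p_0$ there is a platform with $p$ nodes on which every schedule of backlog at most $\gamma p^{1+1/d}$ completes, by any time $K$, at most*

$$(1+\varepsilon)\frac{\rho K}{d+1}$$

*tasks.*

The platform carries $d+1$ streams of equal rate, whose messages have very different durations. Each stream passes, at almost no cost, through ports used by the slower streams. The linear program can run all streams together, but in a schedule a slow message cuts off the faster streams until it ends. Links are bidirectional, so the proof must also exclude detours around the blocked ports.

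### 3.1 The Platform

Fix integers $s\ge k\ge3$, and put $L=ks^d$. Let $U$ be the set of words of length at most $d$ over $\{1,\dots,k\}$, viewed as a complete $k$-ary tree. List $U$ in postorder. Each word then comes immediately after the block of its proper extensions, and the empty word comes last.

Besides the master, the platform has *hubs* $h_x$ for $0\le x<L+s^d$. For every $0\le x<L$ and $u\in U$, it also has a *sender* $v_{x,u}$ and a *relay* $r_{x,u}$. The *class* of this sender is the length $|u|\in\{0,\dots,d\}$.

A *long link* joins $v_{x,u}$ to $r_{x,u}$. Its transfer time is $c_j=(ks)^j$, where $j=|u|$. All other links are *short*, with transfer time $\delta=1/(k(d+1))$:

- The master is linked to $h_x$ for every $x<s^d$.
- For each $x<L$, a path called *arm $x$* starts at $h_x$ and visits the senders $v_{x,u}$ in postorder.
- Each relay $r_{x,u}$ is linked to $h_{x+s^{|u|}}$.

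The hubs $h_x$ with $x\ge L$ have $w=\delta$. All other nodes have $w=+\infty$. Since $|U|\le2k^d$, the number of nodes is

$$1+L+s^d+2L|U|\le6k^{d+1}s^d.\tag{10}$$

**Lemma 4.** *This platform has $\rho\ge(d+1)k/(k+1)$.*

**Proof.** Fix a class $j$. For each $x<L$, send rate $1/c_j$ from $h_x$ to $h_{x+s^j}$ through each of the $k^j$ class $j$ long links of arm $x$. The total rate from $h_x$ to $h_{x+s^j}$ is $s^{-j}$. These flows join into $s^j$ chains. Each chain is fed by the master at a hub of index less than $s^j$ and ends at a computing hub. Class $j$ thus delivers rate $1$.

Superpose the $d+1$ classes. Long links put load at most $1$ on each port. The flow is a sum of simple paths of total rate $d+1$, so short links add at most $(d+1)\delta=1/k$. Processor loads are also at most $1/k$. Scaling by $k/(k+1)$ gives a feasible solution. □

### 3.2 Bounding an Arbitrary Schedule

**Proposition 1.** *If a schedule of backlog at most $Q$ completes $N$ tasks by time $K$ on this platform, then*

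$$N(L-s^d)\le\left(1+\frac{5d}{k}\right)LK+\frac{2QK}{s}.$$

**Proof.** Delete all operations on other tasks. This does not increase the backlog, and nothing now happens after time $K$.

Assign position $x$ to $h_x$ and $v_{x,u}$, and position $x+s^{|u|}$ to $r_{x,u}$. After leaving the master, each task moves from a position less than $s^d$ to a position at least $L$. Only long links change its position.

Call a message from $v_{x,u}$ to $r_{x,u}$ *forward*. Let $z_{x,u}(t)$ be the indicator that such a message is in progress at time $t$, minus the indicator that a message is in progress in the opposite direction. A message of class $j$ lasts $k^js^j$ time units and changes the position by $s^j$. Hence

$$N(L-s^d)\le\sum_{x,u}k^{-|u|}\int_0^Kz_{x,u}(t)\,dt.\tag{11}$$

**Covered senders.** For $j<d$, cut time into consecutive half-open *class $j$ windows* of length

$$\tau_j=sc_j=c_{j+1}/k.$$

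A class $j$ sender $v_{x,u}$ is *covered* during such a window $I$ if, for some proper extension $u'$ of $u$, the sender $v_{x,u'}$ is sending on its long link throughout $I$. Choose one such sender and call it the *blocker* of $v_{x,u}$. It precedes $v_{x,u}$ on the arm, and it sends nothing on short links during $I$. Senders of class $d$ are never covered.

Fix a class $j<d$, a class $j$ window and an arm. We define some subpaths of the arm, called *enclosures*.

- Let $j=0$. If the unique class $0$ sender is covered, the nodes after its blocker form an enclosure.
- Let $j\ge1$. Consider each family of $k$ siblings of class $j$ that has a covered member. Call its last covered member *exempt*. If the family has several covered members, the nodes strictly between the blockers of the first and the last form an enclosure.

By the postorder arrangement, these enclosures are pairwise disjoint and contain only senders of class at least $j$. Every covered class $j$ sender either is exempt or lies in one of them.

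We split the right side of (11) into three parts. At each time, a class $j$ sender is counted as *enclosed* if it lies in an enclosure of the current class $j$ window, as *exempt* if it is exempt in that window, and as *free* otherwise. Senders of class $d$ are always free. A free sender is not covered.

**Exempt senders.** For $1\le j<d$, each arm has at most $k^{j-1}$ exempt senders of class $j$ at any time, each of weight $k^{-j}$. Their total contribution is at most

$$dLK/k.\tag{12}$$

**Free senders.** Here it suffices to count time spent on forward messages. The *core* of a forward message of class $i\ge1$ is its time interval with the first and last $c_i/k$ time units removed. For class $0$, the core is the whole interval. A sender spends at most $2K/k$ time on forward messages outside their cores. The weights of one class on one arm sum to $1$, so these times contribute at most $2dLK/k$ in total.

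Fix an arm $x$ and a time $t$. Let $A$ be the set of words $u$ such that $v_{x,u}$ is free and $t$ lies in the core of one of its forward messages. Suppose that $u\in A$ is a proper prefix of $u'\in A$. Since $\tau_{|u|}\le c_{|u'|}/k$, the message of $v_{x,u'}$ spans the whole class $|u|$ window containing $t$. Then $v_{x,u}$ is covered, a contradiction.

Thus $A$ is prefix-free, and Kraft's inequality gives $\sum_{u\in A}k^{-|u|}\le1$. Free senders contribute at most

$$LK+2dLK/k.\tag{13}$$

**Enclosed senders.** For a set $S$ of nodes, let $q_S(t)\ge0$ be the amount of tasks in $S$ at time $t$. A task in transit is counted fractionally, as passing at constant rate from one end of its link to the other.

Let $S$ be an enclosure of a class $j$ window $I$ that begins at time $t_I$. The only short links leaving $S$ lead to blockers, so nothing enters $S$ on a short link during $I$. The net amount that leaves $S$ on long links during $I$ is therefore at most $q_S(t_I)$:

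$$\sum_{v_{x,u}\in S}\frac1{c_{|u|}}\int_Iz_{x,u}\le q_S(t_I).$$

Isolate the terms of class $j$ and multiply by $s^j=k^{-j}c_j$:

$$\sum_{\substack{v_{x,u}\in S\\|u|=j}}k^{-j}\int_Iz_{x,u}\le s^jq_S(t_I)+\sum_{\substack{v_{x,u}\in S\\|u|>j}}\frac{s^j}{c_{|u|}}\int_I|z_{x,u}|.\tag{14}$$

Sum (14) over all class $j$ windows and all their enclosures. The enclosures of one window are disjoint, so together they hold at most $Q$ tasks. They are empty at time $0$ and after time $K$, and at most $K/\tau_j$ windows begin in $(0,K]$. The first terms on the right thus total at most

$$s^jQK/\tau_j=QK/(sk^j).$$

There are $Lk^i$ senders of class $i$, so the second terms total at most

$$\sum_{i>j}Lk^i\,\frac{s^jK}{c_i}=LK\sum_{i>j}s^{j-i}\le\frac{2LK}{k}.$$

Summing over $0\le j<d$, enclosed senders contribute at most

$$2QK/s+2dLK/k.\tag{15}$$

Adding (12), (13) and (15) proves the proposition. □

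**Proof of Theorem 2.** Suppose that $Q\le s^{d+1}=sL/k$. Since $L-s^d=L(k-1)/k$, Proposition 1 and Lemma 4 give

$$N\le\frac{k+5d+2}{k-1}\,K\le\frac{(k+5d+2)(k+1)}{k(k-1)}\cdot\frac{\rho K}{d+1}.$$

Choose $k\ge3$, depending only on $d$ and $\varepsilon$, so that the first factor on the right is at most $1+\varepsilon$. For $p\ge p_0=6k^{2d+1}$, take

$$s=\left\lfloor\big(p/(6k^{d+1})\big)^{1/d}\right\rfloor\ge k.$$

By (10), the platform has at most $p$ nodes. Bring this number to exactly $p$ by attaching noncomputing leaves to the master, which no completed task visits. Finally, $s^{d+1}\ge\gamma p^{1+1/d}$ with $\gamma=2^{-d-1}(6k^{d+1})^{-1-1/d}$. □

### 3.3 The Thresholds

Define the worst-case error of the steady state estimate by

$$\sigma(p,N)=\sup_G\frac{\mathrm{ms}(G,N)}{N/\rho(G)},$$

where $G$ ranges over the platforms with $p$ nodes and positive throughput.

**Corollary 1.** *Fix an integer $d\ge1$, and let $p\to\infty$ with $N=N(p)\ge1$.*

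1. *If $N/p^{1+1/d}\to\infty$, then $\limsup\sigma(p,N)\le d$.*
2. *If $N/p^{1+1/d}\to0$, then $\liminf\sigma(p,N)\ge d+1$.*

*In particular, if $a>0$ and $1/a$ is not an integer, then*

$$\lim_{p\to\infty}\sigma\big(p,\lceil p^{1+a}\rceil\big)=\lceil1/a\rceil.$$

**Proof.** Theorem 1 gives $\mathrm{ms}(G,N)\le d(N+W)/((1-\varepsilon)\rho)$ for every $\varepsilon\in(0,1)$, which proves item 1. An optimal schedule for $N$ tasks need not move any other task, so it may be taken to have backlog at most $N$. Item 2 then follows from Theorem 2. For the last claim, let $D=\lceil1/a\rceil$ and apply item 1 with $d=D$. The matching bound is item 2 with $d=D-1$ when $D\ge2$, and (3) when $D=1$. □

## 4 ARBITRARY NUMBERS OF TASKS

With few tasks, the delay along a single route can far exceed $N/\rho$. We therefore compare with the true optimum.

**Theorem 3.** *For every platform $G$ and every $N\ge1$, a schedule that completes $N$ tasks within time $O(\log p)\cdot\mathrm{ms}(G,N)$ can be computed in time polynomial in $N$ and in the size of $G$.*

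**Proof.** If $N\ge p$, apply Theorem 1 with $\varepsilon=1/2$ and $d=\lfloor\log_2p\rfloor$, so that $W=O(p)$. Simulate the schedule and keep only the first $N$ tasks completed. They finish by time $2d(N+W)/\rho$, and (3) gives the claim.

Now let $N<p$, put $h=\lceil\log_2p\rceil$, and consider a trial value $K$. Discard the arcs with $c_e>K$. Round every other $c_e$ up to the next value $c'_e=K/2^j$ with $0\le j\le h$, and call $j$ the class of $e$. Then $c'_e\le2c_e+K/p$.

Class $j$ has slots of duration $K/2^j$, whose dates are the multiples of $K/2^j$ in $(0,6K]$. Execute all slots in order of date, as in Section 2.3.3. A slot carries one message on each arc of a matching of ports within its class. After the last slot, each $P_i$ computes up to $\lfloor K/w_i\rfloor$ tasks. The total time is at most $(6h+7)K$.

The messages are chosen by a maximum flow computation. Make a copy of each node before every slot and after the last slot, and join consecutive copies by uncapacitated waiting arcs. Within each slot, represent every port by a gate of capacity $1$. A task may go from the earlier copy of its node through that node's sending gate, along an arc of the slot's class, and through the receiving gate of the destination to its later copy. The source is the first copy of the master. The last copy of $P_i$ is joined to the sink with capacity $\lfloor K/w_i\rfloor$. An integral flow of value $N$ gives a schedule, in which simultaneous opposite messages on a link can be cancelled.

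We claim that such a flow exists whenever $K\ge\mathrm{ms}(G,N)$. Take the $N$ routes of an optimal schedule and remove their loops. With respect to $c$, every route length and every port load is at most $K$. Each route has fewer than $p$ arcs, and each port serves fewer than $p$ messages. With respect to $c'$, lengths and loads are therefore at most $3K$. Also, at most $\lfloor K/w_i\rfloor$ routes end at $P_i$.

For a route $e_1,e_2,\dots$, draw $y_0$ uniformly from $[0,3K)$ and put $y_a=y_{a-1}+c'_{e_a}$. Cross $e_a$ in the unique slot of its class whose date lies in $(y_{a-1},y_a]$. These dates increase strictly and do not exceed $6K$. A given slot is chosen with probability at most $c'_{e_a}/(3K)$, so every gate has expected load at most $1$. Taking expectations gives a feasible flow of value $N$. Since capacities are integers, there is also an integral one.

Finally, $K_0=\mathrm{ms}(G,1)$ is found by a shortest path computation, and $K_0\le\mathrm{ms}(G,N)\le NK_0$. Try $K=K_0,2K_0,4K_0,\dots$. The first success has $K\le2\,\mathrm{ms}(G,N)$. □

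## 5 RELATED PROBLEMS

The closest earlier work falls into four groups.

**Steady state scheduling.** The model, the linear program and asymptotic optimality on a fixed platform come from [1]; see [2] for a survey. Bertsimas and Gamarnik [5] round fluid solutions of job shop and packet routing problems, with an additive error of square-root order whose constant depends on the instance. In our setting, the straightforward accounting for such a rounding loses $O(p^2)$ tasks per period and takes up to $p$ periods to fill the pipeline, so it asks for order $p^3$ tasks. Corollary 1 places the true threshold at $p^2$. We know of no earlier bound for this model that identifies this threshold or the ones below it.

**Finite workloads and limited memory.** Optimal makespan algorithms are known for stars [4], and for chains and spiders [6]. Dutot [7] proved that the problem is NP-hard on trees. Bounded buffers have been studied through simulations on trees [12], and from the complexity viewpoint on stars [3]. Theorems 1 and 3 apply to arbitrary graphs.

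**Switch scheduling.** Lemma 2 is not new. It uses the Euler partitions of Gabow [10], and Szymanski [15] applies recursive balanced decomposition to obtain smooth schedules for fixed-size cells. Here the messages have unrelated durations, which is the source of the factor $d$.

**Shop scheduling and routing.** Feige and Scheideler [8] showed that jobs working at very different frequencies can hardly overlap, and Mastrolilli and Svensson [14] developed this idea into hardness results. It inspired Section 3. Their jobs follow prescribed routes, whereas our tasks are interchangeable and may use any link in either direction. The postorder arms and the enclosures deal with this freedom. Section 4 combines our alternation of classes with time-expanded networks [9], random initial delays [13], and aligned slots whose lengths are powers of two [11].

## 6 CONCLUSION

We have given a finite version of the steady state theorem of [1], with bounds that do not depend on processor or link speeds. In the worst case, order $p^2$ tasks or buffers are necessary and sufficient to come within a small fixed percentage of the optimal throughput. Below this level, the guaranteed fraction of the throughput falls in steps to $1/2$, $1/3$, and so on, with transitions at $p^{1+1/d}$. A polynomial-time algorithm approaches the optimal fraction on every step.

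Two directions remain open:

- In theory, we have not determined $\sigma(p,N)$ inside the transition windows $N=\Theta(p^{1+1/d})$, nor the best dependence of $W$ on $\varepsilon$. Theorem 2 limits the linear program and is not a hardness result, so a constant-factor approximation of the makespan remains possible.
- In practice, the platforms of Section 3 are extreme, and our timetable requires global synchronization. It would be useful to know whether demand-driven protocols can offer the same guarantees.
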